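\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}

\title{The number of weights in designs for regression with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with $m$ parameters and a smooth triangular (Markov) covariance kernel, the best linear unbiased estimator (BLUE) can be reproduced by a matrix-weighted design which attaches $m$ real weights to each observation. This paper investigates what can be achieved with $k<m$ weights, when the weights and the way of combining them may depend on the model. \\
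We prove that the best $D$-efficiency is bounded away from zero, uniformly over all smooth $m$-parameter models, if and only if $m\le k(k+1)/2$. In this range its worst-case value lies between $k^2/(20m^2)$ and $k/m$. Thus no weight can be saved if the precision of the BLUE is required in every model, while about $\sqrt{2m}$ weights are necessary and sufficient for a bounded loss. We also show that the worst-case value of the best average canonical efficiency is exactly $k/m$. The negative results hold for all kernels of Sobolev type.
\end{abstract}

\section{Introduction}

If the errors in a regression model are correlated, the precision of an experiment depends both on the design and on the estimator. The classical asymptotic theory fixes the estimator and then optimizes the design [see \cite{SY} for the best linear unbiased estimator (BLUE), and \cite{BH} and \cite{Nather} for least squares]. With several parameters, explicit solutions for least squares are rare; the main examples have regression functions which are eigenfunctions of a covariance operator [see \cite{DPZ13}].

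\cite{DPZ16} optimized the estimator and the design together. For one parameter and a triangular kernel they proved that the signed least squares estimator of \cite{BN}, with a suitable signed design, is the BLUE for the whole trajectory. For $m$ parameters they reached the same conclusion with matrix weights, which are diagonal or have a single non-zero column. In both forms an observation carries $m$ weights. \cite{DKZ} regarded these designs as hard to implement and proposed an alternative, which also has $m$ coefficients per observation. \cite{DPZ19} determined the BLUE for smoother errors. We are not aware of any published result on the number of weights that is really needed.

The present paper determines this number, both for full efficiency and for a bounded loss of efficiency. The two answers are different.

To be specific, consider the continuous time model
\begin{equation}\label{model}
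y(t)=\theta^Tf(t)+\varepsilon(t),\qquad t\in[a,b],
\end{equation}
where $f=(f_1,\dots,f_m)^T$ and $\varepsilon$ is a centered process with continuous covariance kernel $K$. A {\it matrix-weighted design} $\xi$ is an $m\times m$ matrix of finite signed measures on $[a,b]$. Put $\mu(dt)=\xi(dt)f(t)$ and
\[
\bM=\int\mu(dt)f^T(t),\qquad \bB=\iint K(s,t)\mu(ds)\mu^T(dt).
\]
We always require that $\bM$ is non-singular. The matrix-weighted estimator (MWE) and its covariance matrix are
\[
\hat\theta=\bM^{-1}\int y(t)\mu(dt),\qquad \bD(\xi)=\bM^{-1}\bB(\bM^{-1})^T .
\]
Experiments with finitely many observations correspond to designs with finite support. We say that $\xi$ has {\it order at most $k$}, and write $\xi\in\Xi_k$, if
\begin{equation}\label{order}
\xi(dt)=\bA_1\xi_1(dt)+\dots+\bA_k\xi_k(dt)
\end{equation}
for some constant $m\times m$ matrices $\bA_j$ and scalar signed measures $\xi_j$. Such a design attaches $k$ real weights to each observation. Ordinary, signed and diagonally weighted least squares have order one. The designs of \cite{DPZ16} have order at most $m$. In general, the estimators generated by $\Xi_k$ are exactly the unbiased linear functions of the $k$ vectors $\int fy\,d\xi_j$, that is, all linear ways of pooling the normal equations of $k$ signed least squares fits.

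Let $\bD^*$ be the covariance matrix of the BLUE in model \eqref{model}, and define
\begin{equation}\label{worst}
\eff(\xi)=\Big(\frac{\det\bD^*}{\det\bD(\xi)}\Big)^{1/m},\qquad
\mathcal E(m,k)=\inf_{f\in\mathcal F_m}\ \sup_{\xi\in\Xi_k}\eff(\xi).
\end{equation}
Here $\mathcal F_m$ is the class of smooth $m$-parameter models specified in Section~\ref{sec21}. Our main result is that, for every smooth non-degenerate triangular kernel,
\begin{equation}\label{tri}
\begin{array}{cl}
\mathcal E(m,k)=1 &\quad\text{if } m\le k,\\[4pt]
\dfrac{k^2}{20m^2}\le\mathcal E(m,k)\le\dfrac km &\quad\text{if } k<m\le k(k+1)/2,\\[9pt]
\mathcal E(m,k)=0 &\quad\text{if } m>k(k+1)/2 .
\end{array}
\end{equation}
The first line is the theorem of \cite{DPZ16}. The other two lines show that its conclusion fails for every $k<m$, and that it remains true up to a factor depending only on $m$ precisely when $k(k+1)/2\ge m$. For example, the best signed design can be arbitrarily inefficient with two parameters. Two weights give a bounded loss for three parameters, but not for four. For $100$ parameters, $14$ weights give a bounded loss and $13$ do not.

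These statements differ from the classical bounds of \cite{BW} and \cite{Knott}, in which the weighting is fixed before the least favourable regressors are selected. In \eqref{worst} the points, weights, signs and matrices are chosen after the model, and their size is not restricted. Pooling several weighted estimating equations is a familiar device for longitudinal data [see \cite{QLL}], where the weight matrices are prescribed and usually not diagonal.

The paper is organized as follows. Section~\ref{sec2} contains the negative results, for a class of kernels which includes the triangular and Mat\'ern kernels. In Section~\ref{sec3} we construct designs of small order for triangular kernels. The main results are proved in Appendix~\ref{appA}. Appendix~\ref{appB} provides the linear algebra used in the proofs, which draws on ideas of \cite{Flanders}, \cite{AL} and \cite{KT}, and on an inequality of \cite{AO}.

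\section{Limits for designs of a given order}\label{sec2}

In Section~\ref{sec21} we introduce the efficiencies used to compare a design with the BLUE. In Section~\ref{sec22} we determine the worst-case value of their sum, and in Section~\ref{sec23} we show that all but $k(k+1)/2$ of them can be forced to be arbitrarily small. Throughout the paper,
\[
\kappa=k(k+1)/2 .
\]

\subsection{Canonical efficiencies}\label{sec21}

Let $H$ be the reproducing kernel Hilbert space of $K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $h\in H^m$ we put $\|h\|^2=\sum_i\|h_i\|^2$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix. We consider two conditions on the kernel.
\begin{itemize}
\item[(T)] $K(s,t)=u(s)v(t)$ for $s\le t$, where $u,v\in C^2[a,b]$ are positive and $q=u/v$ satisfies $q'>0$ on $[a,b]$.
\item[(S)] $H$ contains $C^\infty[a,b]$, and there is a constant $C_K$ such that
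\[
\|\phi\psi\|\le C_K\big(\|\phi\|_\infty\|\psi\|+\|\phi\|\,\|\psi\|_\infty\big)\quad\text{for all }\phi,\psi\in C^\infty[a,b].
\]
\end{itemize}
Condition (S) holds if $H$ is the Sobolev space $W^{s,2}[a,b]$, $s>1/2$, with an equivalent norm; it is then the standard product estimate [see \cite{RS}]. This covers the Mat\'ern kernels. Under (T) we have
\begin{equation}\label{norm}
\|h\|^2=\frac{\tilde h^2(q(a))}{q(a)}+\int_{q(a)}^{q(b)}\tilde h'(s)^2\,ds,\qquad \tilde h(q(t))=\frac{h(t)}{v(t)}.
\end{equation}
This norm is equivalent to that of $W^{1,2}[a,b]$, so (T) implies (S) by the product rule.

Let $\mathcal F_m$ be the set of all $f$ with linearly independent components in $H\cap C^2[a,b]$ such that $f_1$ has no zeros. Under (T) this is the class considered by \cite{DPZ16}. It is well known that
\[
\bD^*=\bG^{-1},\qquad \bG=(\langle f_i,f_j\rangle)_{i,j=1}^m
\]
[see \cite{Parzen}]. For a signed measure $\nu$ the function $K\nu=\int K(\cdot,t)\nu(dt)$ lies in $H$ and satisfies $\langle h,K\nu\rangle=\int h\,d\nu$. Hence $\bM=(\langle K\mu_i,f_j\rangle)$ and $\bB=(\langle K\mu_i,K\mu_j\rangle)$. In particular $\bB$ is non-singular, and
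\begin{equation}\label{proj}
x^T\bD^{-1}(\xi)x=\|P_\xi(x^Tf)\|^2,\qquad x\in\R^m,
\end{equation}
where $P_\xi$ is the orthogonal projection onto the span of $K\mu_1,\dots,K\mu_m$.

The {\it canonical efficiencies} of $\xi$ are the eigenvalues
\[
1\ge\lambda_1(\xi)\ge\dots\ge\lambda_m(\xi)>0
\]
of $\bD^*\bD^{-1}(\xi)$. They are the stationary values of the variance ratio $c^T\bD^*c/c^T\bD(\xi)c$, and their geometric mean is $\eff(\xi)$.

\subsection{The sum of the efficiencies}\label{sec22}

Our first result says that, in the worst case, each weight is worth exactly one parameter.

\begin{theorem}\label{th:sum}
Assume {\rm (S)} and let $1\le k\le m$.
\begin{itemize}
\item[(a)] For every $f\in\mathcal F_m$ we have $\sup_{\xi\in\Xi_k}\lambda_k(\xi)=1$.
\item[(b)] For every $\delta>0$ there exists $f\in\mathcal F_m$, with positive and infinitely differentiable components, such that $\sum_{i=1}^m\lambda_i(\xi)\le k+\delta$ for all $\xi\in\Xi_k$.
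\end{itemize}
Consequently,
\[
\inf_{f\in\mathcal F_m}\ \sup_{\xi\in\Xi_k}\ \frac1m\sum_{i=1}^m\lambda_i(\xi)=\frac km .
\]
\end{theorem}

Part (a) is a simple adaptation of the one-column designs of \cite{DPZ16}. Part (b) shows that no other choice of the matrices in \eqref{order} gives a better guarantee for the sum.

\subsection{Collapse beyond $k(k+1)/2$ parameters}\label{sec23}

Theorem~\ref{th:sum} leaves open whether the available efficiency can be spread over all $m$ directions. The next result limits the number of directions that can be reached.

\begin{theorem}\label{th:collapse}
Assume {\rm (S)} and let $m>\kappa$. For every $\delta>0$ there exists $f\in\mathcal F_m$, with positive and infinitely differentiable components, such that
\[
\lambda_{\kappa+1}(\xi)\le\delta\qquad\text{for all }\xi\in\Xi_k .
\]
\end{theorem}

In this model, for every design of order at most $k$, there is an $(m-\kappa)$-dimensional space of linear combinations $c^T\theta$ which are estimated with at least $1/\delta$ times the variance of the BLUE.

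Let us describe the idea of the proof. On each of many disjoint intervals we take $f=p+r\phi$, where $p,r\in\R^m$ depend on the interval and $\phi$ is a small, rapidly oscillating function. Almost all information on $\theta$ is carried by the functions $\phi$, whose norms are much larger than those of $\phi^2$ and of a cut-off function $\chi$. With $\bB=\bI_m$, the integrals of $\chi$ and $\phi^2$ with respect to $\mu$ are therefore negligible. This imposes two approximate linear relations on $\bA_1,\dots,\bA_k$ for each interval. Lemma~\ref{lem:robust} shows that these relations confine most of the useful integrals $\int\phi\,d\mu$ to a neighbourhood of one $\kappa$-dimensional space. The main difficulty is to obtain this uniformly, since the $\bA_j$ and $\xi_j$ may be arbitrarily large and nearly cancel.

\section{Designs of small order for triangular kernels}\label{sec3}

We now assume (T) and show that the number $\kappa$ in Theorem~\ref{th:collapse} cannot be reduced. As in \cite{DPZ16}, we pass to Brownian motion by Doob's transformation
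\[
s=q(t),\qquad \tilde y(s)=y(t)/v(t),\qquad \tilde f(s)=f(t)/v(t).
\]
If $\tilde\xi_j$ is the image of $v^2\xi_j$ under $q$, then $\int fy\,d\xi_j=\int\tilde f\tilde y\,d\tilde\xi_j$. Hence the transformation preserves the order, the estimator and, by \eqref{norm}, the matrix $\bG$. We may therefore suppose that $K(s,t)=\min(s,t)$ and $a>0$.

\subsection{Weights generated by symmetric bilinear maps}

Let $a=t_1<\dots<t_N=b$, and put $t_0=0$ and $y(t_0)=0$. For a $k\times m$ matrix $\Gamma$ define $g_i=\Gamma f(t_i)$ for $i=1,\dots,N$, and $g_0=g_1$.

\begin{lemma}\label{lem:parts}
Let $S:\R^k\times\R^k\to\R^n$ be a symmetric bilinear map and $\rho_1,\dots,\rho_N\in\R$. Put $\omega_i=\rho_ig_{i-1}-\rho_{i+1}g_{i+1}$ for $i<N$, and $\omega_N=\rho_Ng_{N-1}$. Then
\begin{equation}\label{parts}
\sum_{i=1}^N\rho_i\,S(g_{i-1},g_i)\big(y(t_i)-y(t_{i-1})\big)
=\sum_{i=1}^N\Big(\sum_{j=1}^k\omega_{ij}\bA_j\Big)f(t_i)y(t_i),
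\end{equation}
where the $n\times m$ matrices $\bA_j$ are defined by $\bA_jx=S(\Gamma x,e_j)$ and $e_j$ is the $j$-th unit vector.
\end{lemma}

\noindent{\bf Proof.} For $i<N$ the coefficient of $y(t_i)$ on the left is $\rho_iS(g_{i-1},g_i)-\rho_{i+1}S(g_i,g_{i+1})$; for $i=N$ the second term is absent. By symmetry this coefficient equals $S(g_i,\omega_i)=\sum_j\omega_{ij}\bA_jf(t_i)$. \hfill$\Box$

\medskip
Thus $k$ weights per observation can produce any coefficients of the form $\rho_iS(g_{i-1},g_i)$ for the uncorrelated increments of the process. On a fine grid these coefficients are essentially quadratic forms in $k$ variables, and there are $\kappa$ linearly independent forms of this kind.

\subsection{An efficiency bound for all models}

The directions $S(g_{i-1},g_i)$ need not resemble those used by the BLUE. Nevertheless, the scalars $\rho_i$ can always be chosen so that the loss is bounded. To improve the bound when $k$ is comparable with $m$, we divide the weights into groups and apply Lemma~\ref{lem:parts} to each group.

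\begin{theorem}\label{th:constr}
Assume {\rm (T)}, let $k<m\le\kappa$ and $f\in\mathcal F_m$. Let $E_N$ be the supremum of $\eff(\xi)$ over all $\xi\in\Xi_k$ supported on the points $a=t_1<\dots<t_N=b$ for which $q(t_1),\dots,q(t_N)$ are equidistant. Then
\[
\liminf_{N\to\infty}E_N\ \ge\ \max\Big\{\frac{k^2}{20m^2},\ \frac1{e(m+1)}\Big\}.
\]
\end{theorem}

\begin{corollary}
Under condition {\rm (T)} the relations \eqref{tri} hold. In particular, $\mathcal E(m,k)>0$ if and only if $m\le k(k+1)/2$.
\end{corollary}

\noindent{\bf Proof.} The first line follows from Theorem~\ref{th:sum}(a) with $k=m$. The second follows from Theorems~\ref{th:constr} and~\ref{th:sum}(b) and the inequality between the geometric and arithmetic means. The third follows from Theorem~\ref{th:collapse}, because $\eff(\xi)\le\lambda_m(\xi)^{1/m}$. \hfill$\Box$

\medskip
Since $\lambda_m(\xi)\ge\eff(\xi)^m$, the threshold is not a feature of the $D$-criterion. There is a constant $C$ such that every $f\in\mathcal F_m$ admits $\xi\in\Xi_k$ with $\bD(\xi)\le C\bD^*$ in the Loewner ordering if and only if $m\le\kappa$.

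\subsection{Examples}

\begin{example}\rm
Let $m=3$, $k=2$ and $S(x,z)=(x_1z_1,\ x_1z_2+x_2z_1,\ x_2z_2)^T$. The matrix weights in \eqref{parts} are
\[
\begin{pmatrix}\omega_{i1}&0\\ \omega_{i2}&\omega_{i1}\\ 0&\omega_{i2}\end{pmatrix}\Gamma,\qquad i=1,\dots,N.
\]
Our results give $1/(4e)\le\mathcal E(3,2)\le2/3$, whereas $\mathcal E(2,1)=\mathcal E(4,2)=0$.
\end{example}

\begin{example}\rm
Particular models can need far fewer weights than the worst case. Consider Brownian motion and $f(t)=(1,t,\dots,t^{m-1})^T$ with $m\ge2$. The BLUE is generated by
\[
\mu(dt)=\big(f(a)/a-f'(a)\big)\delta_a(dt)+f'(b)\delta_b(dt)-f''(t)dt
\]
[see \cite{DPZ16}]. Here $-f''=\bA_1f$ for a constant matrix $\bA_1$. As $f(a)$ and $f(b)$ are linearly independent, some matrix $\bA_2$ maps them to $f(a)/a-f'(a)$ and $f'(b)$, respectively. The design $\bA_1dt+\bA_2(\delta_a+\delta_b)$ has order at most two and yields the BLUE.
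\end{example}

\begin{remark}\rm
We do not determine the exact order of $\mathcal E(m,k)$ in the middle range of \eqref{tri}. For kernels which satisfy (S) but not (T), we have proved that $m\le\kappa$ is necessary for a bounded loss, but not that it is sufficient.
\end{remark}

\appendix

\section{Proof of main results}\label{appA}

\subsection{Ingredients of the unfavourable models}\label{secA1}

Let $J_0=\binom{2m+2k}{2k}$, the dimension of the space of polynomials of degree at most $2k$ on $\R^{2m}$. We say that $J\ge J_0$ points $(p_l,r_l)\in\R^m\times\R^m$ are {\it in general position} if every non-zero polynomial in this space vanishes at fewer than $J_0$ of them. This means that finitely many generalized Vandermonde determinants are non-zero, and so it holds for almost all $J$-tuples.

Let $J\ge J_0$ be a multiple of $m$. Choose points in general position with $p_l\in(1,2)^m$ and
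\begin{equation}\label{frame}
|r_l|^2\le\frac{2m}J,\qquad\sum_{l=1}^Jr_lr_l^T\ge\frac12\bI_m .
\end{equation}
For this it suffices to perturb a list containing each of the vectors $\sqrt{m/J}\,e_i$ exactly $J/m$ times. Choose disjoint closed intervals $\mathcal I_1,\dots,\mathcal I_J\subset(a,b)$ and smooth functions $\chi_l$, supported in $\mathcal I_l$ and equal to $1$ on an open subinterval $\mathcal I_l'$. Choose a smooth $f^0:[a,b]\to[1,2]^m$ with $f^0=p_l$ on $\mathcal I_l$.

These objects are fixed before a further parameter $L\ge1$ tends to infinity. The constants in the $O$-terms below may depend on them and on $K,m,k$, but not on $L$ or on the design.

Given any finite list of the intervals $\mathcal I_l'$, with repetitions allowed, there are mutually orthogonal smooth functions $\phi$, one supported in each listed interval, such that
\begin{equation}\label{bump}
\|\phi\|=L,\qquad\|\phi\|_\infty\le1/L .
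\end{equation}
Indeed, the smooth functions supported in $\mathcal I_l'$ and orthogonal to those already chosen form an infinite-dimensional subspace of $H$. An orthonormal sequence in this subspace tends to zero weakly. It then tends to zero uniformly, because $\{K(\cdot,t):t\in[a,b]\}$ is compact in $H$. By (S), \eqref{bump} and induction,
\begin{equation}\label{monom}
\text{every monomial of degree }2,\dots,2k+1\text{ in these functions has norm }O(1).
\end{equation}
Finally, note that multiplying all $\bA_j$ from the left by one non-singular matrix changes neither the estimator nor membership in $\Xi_k$.

\subsection{Proof of Theorem \ref{th:sum}}

(a) Choose finitely supported signed measures $\nu_j$ such that $K\nu_j$ is close to $f_j$ in $H$, $j=1,\dots,k$. Let $\bA_1$ be the diagonal matrix with zeros in positions $2,\dots,k$ and ones elsewhere on the diagonal, and let $\bA_j=e_je_1^T$ for $j=2,\dots,k$. For $s\in\R$ put
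\[
\xi_j(dt)=\frac{\nu_j(dt)+sf_j(t)dt}{f_1(t)} .
\]
Then $\mu(dt)=\mu^0(dt)+sf(t)dt$, where $\mu^0$ does not depend on $s$ and $\mu^0_j=\nu_j$ for $j\le k$. Since $\int ff^Tdt$ is positive definite, $\bM$ is non-singular for all but finitely many $s$. Hence there are designs in $\Xi_k$ with $K\mu_j$ arbitrarily close to $f_j$ for all $j\le k$. For them $\|P_\xi h\|/\|h\|$ is arbitrarily close to $1$, uniformly over non-zero $h$ in the span of $f_1,\dots,f_k$. The assertion follows from \eqref{proj} and the Courant--Fischer theorem.

\smallskip
(b) Let $\phi_l=(\phi_{l1},\dots,\phi_{lm})^T$ be supported in $\mathcal I_l'$, where all $Jm$ components are orthogonal and satisfy \eqref{bump}. Define
\[
f=f^0+\sum_{l=1}^J\phi_l .
\]
Then $\bG=JL^2\bI_m+O(L)$. For large $L$ the components of $f$ are positive and $f\in\mathcal F_m$.

Let $\xi\in\Xi_k$. After multiplying the $\bA_j$ by $\bM^T\bB^{-1}$ we have $\bM=\bB=\bD^{-1}(\xi)$. If $h\in H^m$ satisfies $\int h^Td\mu=0$, then
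\[
\tr\bM=\sum_i\langle f_i-h_i,K\mu_i\rangle\le\|f-h\|(\tr\bB)^{1/2},
\]
and therefore
\begin{equation}\label{dual}
\tr\bD^{-1}(\xi)\le\|f-h\|^2 .
\end{equation}

To construct $h$, put $R(x)=(\bA_1x,\dots,\bA_kx)$, so that $\mu=R(f)(\xi_1,\dots,\xi_k)^T$. Let $d$ be the maximal rank of $R(x)$; then $1\le d\le k$. Let $R_1(x)$ consist of $d$ columns of $R(x)$ which are independent for some $x$. Define
\[
\Delta=\det(R_1^TR_1),\qquad Q=\Delta\bI_m-R_1\operatorname{adj}(R_1^TR_1)R_1^T .
\]
These are polynomials in $x$ of degree at most $2k$. Where $\Delta(x)\ne0$ we have $Q(x)=\Delta(x)(\bI_m-\Pi(x))$, with $\Pi(x)$ the orthogonal projection onto $\im R(x)$. By continuity, $Q^TR=0$ and $|Q|\le\sqrt m\,\Delta$ everywhere.

Multiply $\Delta$ and $Q$ by the same positive number so that $\max_{|x|\le1}\Delta(x)=1$. The coefficients of $Q$ are then $O(1)$. On the compact set of polynomials $P$ of degree at most $2k$ with $\max_{|x|\le1}|P(x)|=1$, the $J_0$-th smallest of the numbers $|P(p_l)|$ is continuous and, by general position, positive. Hence there is $c>0$, independent of $\xi$ and $L$, such that $\mathcal J=\{l:\Delta(p_l)\ge c\}$ omits fewer than $J_0$ indices. Put
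\[
h=\sum_{l\in\mathcal J}\frac{Q(p_l+\phi_l)\,\phi_l}{\Delta(p_l)} .
\]
On the support of $\phi_l$ we have $f=p_l+\phi_l$. Thus $h^TR(f)=0$ and $\int h^Td\mu=0$. Expanding $Q$ at $p_l$ and using \eqref{monom}, we obtain
\[
f-h=\sum_{l\in\mathcal J}\Pi(p_l)\phi_l+\sum_{l\notin\mathcal J}\phi_l+\psi,\qquad\|\psi\|=O(1).
\]
By orthogonality, $\|f-h\|^2\le(kJ+mJ_0)L^2+O(L)$. Now \eqref{dual} gives
\[
\sum_{i=1}^m\lambda_i(\xi)=\tr\big(\bG^{-1}\bD^{-1}(\xi)\big)\le k+\frac{mJ_0}J+O(1/L).
\]
Choosing first $J$ and then $L$ large completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:collapse}}

Let $\phi_1,\dots,\phi_J$ be orthogonal scalar functions satisfying \eqref{bump}, with $\phi_l$ supported in $\mathcal I_l'$. Define
\[
f=f^0+\sum_{l=1}^Jr_l\phi_l .
\]
By \eqref{frame}, for large $L$ we have
\begin{equation}\label{gram}
\bG=L^2\sum_lr_lr_l^T+O(L)\ge\frac{L^2}4\bI_m ,
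\end{equation}
the components of $f$ are positive, and $f\in\mathcal F_m$.

Let $\xi\in\Xi_k$. After multiplying the $\bA_j$ by $\bB^{-1/2}$ we have $\bB=\bI_m$. The $\lambda_i(\xi)$ are then the squared singular values of $\bM\bG^{-1/2}$, and Bessel's inequality gives
\begin{equation}\label{bessel}
\Big|\int h\,d\mu\Big|\le\|h\|\qquad\text{for all }h\in H.
\end{equation}
Define $\beta:\R^{m\times k}\to\R^m$ by $\beta(X)=\sum_j\bA_jXe_j$, and put
\[
c_{l,i}=\Big(\int\chi_l\phi_l^i\,d\xi_1,\dots,\int\chi_l\phi_l^i\,d\xi_k\Big)^T,\qquad i=0,1,2,3 .
\]
On the support of $\chi_l$ we have $f=p_l+r_l\phi_l$. Therefore
\[
\gamma_{l,i}:=\int\chi_l\phi_l^i\,d\mu=\beta\big(p_lc_{l,i}^T+r_lc_{l,i+1}^T\big),\qquad i=0,1,2 .
\]
Since $\chi_l\phi_l=\phi_l$, it follows from \eqref{bessel} and \eqref{monom} that
\[
|\gamma_{l,0}|\le\|\chi_l\|=O(1),\qquad|\gamma_{l,1}|\le L,\qquad|\gamma_{l,2}|\le\|\phi_l^2\|=O(1).
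\]
By Lemma~\ref{lem:robust} there is an orthogonal projection $\Pi$ of rank at most $\kappa$ such that $|(\bI_m-\Pi)\gamma_{l,1}|=O(1)$ for all but $J_1=(k^2+2k)J_0$ indices $l$. Moreover,
\[
\bM=\int\mu(dt)f^0(t)^T+\sum_{l=1}^J\gamma_{l,1}r_l^T ,
\]
where the first term is $O(1)$ by \eqref{bessel}. Consequently,
\[
|(\bI_m-\Pi)\bM|\le J_1L\sqrt{2m/J}+O(1).
\]
The matrix $\Pi\bM\bG^{-1/2}$ has rank at most $\kappa$, and so \eqref{gram} yields
\[
\lambda_{\kappa+1}(\xi)^{1/2}\le|(\bI_m-\Pi)\bM\bG^{-1/2}|\le2J_1\sqrt{2m/J}+O(1/L).
\]
As $J_1$ does not depend on $J$, the assertion follows by choosing first $J$ and then $L$ large. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:constr}}

We work with Brownian motion and equidistant points $t_1,\dots,t_N$. Extend $f$ to $[0,b]$ by $f(s)=sf(a)/a$ for $s\le a$. Then $\bG=\int_0^bf'f'^Tds$. Fix decompositions into positive integers
\begin{equation}\label{groups}
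k=k_1+\dots+k_n,\qquad m=m_1+\dots+m_n,\qquad m_l\le k_l(k_l+1)/2 .
\end{equation}
Divide $\{1,\dots,m\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_n$ of sizes $m_1,\dots,m_n$.

\medskip\noindent{\it Step 1: choice of the bilinear maps.} We claim that there are $k_l\times m$ matrices $\Gamma_l$ and symmetric bilinear maps $S_l:\R^{k_l}\times\R^{k_l}\to\R^{m_l}$ with the following property. For almost every $s\in[0,b]^m$ with $\det(f'(s_1),\dots,f'(s_m))\ne0$,
\begin{equation}\label{generic}
\det\big(S_l(\Gamma_lf(s_j),\Gamma_lf(s_j))\big)_{j\in\mathcal B_l}\ne0,\qquad l=1,\dots,n.
\end{equation}
Put $d_j(s)=\det(f'(s_1),\dots,f'(s_j),f(s_{j+1}),\dots,f(s_m))$. As a function of $s_j$, $d_{j-1}$ is absolutely continuous with derivative $d_j$. The derivative of such a function vanishes almost everywhere on its zero set. By Fubini's theorem and induction, $d_m\ne0$ therefore implies $d_0\ne0$ almost everywhere.

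If $d_0(s)\ne0$, the vectors $\Gamma_lf(s_j)$, $j\in\mathcal B_l$, can be prescribed arbitrarily. The matrices $xx^T$, $x\in\R^{k_l}$, span a space of dimension $k_l(k_l+1)/2\ge m_l$, and $S_l(x,x)$ is an arbitrary linear function of $xx^T$. Thus, for such $s$, the determinant in \eqref{generic} is a non-zero polynomial in $(\Gamma_l,S_l)$ and vanishes only on a null set. By Fubini's theorem, almost every choice of the $(\Gamma_l,S_l)$ has the required property. We fix one.

\medskip\noindent{\it Step 2: the design.} The variables $Y_i=(y(t_i)-y(t_{i-1}))/\sqrt{t_i-t_{i-1}}$ are uncorrelated, with variance $1$ and mean $w_i^T\theta$, where
\[
w_i=\frac{f(t_i)-f(t_{i-1})}{\sqrt{t_i-t_{i-1}}},\qquad i=1,\dots,N.
\]
For $\nu=(i,l)$ put $w_\nu=w_i$ and $Y_\nu=Y_i$. Let $z_\nu\in\R^m$ vanish outside the block $\mathcal B_l$ and equal $S_l(g_{i-1},g_i)$ on it, where the $g_i$ are formed with $\Gamma_l$. For real numbers $\rho_\nu$ consider the statistic $\sum_\nu\rho_\nu z_\nu Y_\nu$. By Lemma~\ref{lem:parts}, applied to each block, it has the form $\int\xi(dt)f(t)y(t)$ with $\xi$ as in \eqref{order} and supported on $t_1,\dots,t_N$. For this $\xi$,
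\[
\bM=\sum_\nu\rho_\nu z_\nu w_\nu^T,\qquad\det\bB\le\det\sum_\nu\rho_\nu^2z_\nu z_\nu^T .
\]
The second relation is Fischer's inequality: the matrix on the right is block diagonal and has the same diagonal blocks as $\bB$. Since $\eff(\xi)^m=(\det\bM)^2/(\det\bB\det\bG)$, Lemma~\ref{lem:det} gives
\begin{equation}\label{EN}
E_N^m\ge\frac{\Sigma_N}{(e(m+1))^m\det\bG},\qquad\Sigma_N=\sum_{I:\,\det z_I\ne0}(\det w_I)^2,
\end{equation}
whenever $\Sigma_N>0$. Here $I$ runs over sets of $m$ indices $\nu$, and $z_I,w_I$ are the matrices with the corresponding columns.

\medskip\noindent{\it Step 3: the limit.} A set $I$ with $\det z_I\ne0$ contains exactly $m_l$ indices of the form $(i,l)$, for each $l$. For $s\in(0,b]^m$ define $i_j$ by $s_j\in(t_{i_j-1},t_{i_j}]$. Let $\Omega_N$ be the set of those $s$ for which the vectors $z_{(i_j,l)}$, $j\in\mathcal B_l$, $l=1,\dots,n$, are independent. Ordering the indices within each group, we find
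\[
\Sigma_N=\frac1{m_1!\cdots m_n!}\int_{\Omega_N}\Big[\det\Big(\frac{f(t_{i_j})-f(t_{i_j-1})}{t_{i_j}-t_{i_j-1}}\Big)_{j=1}^m\Big]^2ds .
\]
The integrand converges almost everywhere to $d_m(s)^2$. The non-zero block of $z_{(i_j,l)}$ converges to a positive multiple of $S_l(\Gamma_lf(s_j),\Gamma_lf(s_j))$; the factor is $1$ for $s_j>a$ and $(a/s_j)^2$ otherwise. By \eqref{generic}, almost every $s$ with $d_m(s)\ne0$ lies in $\Omega_N$ for all large $N$. Fatou's lemma and Andr\'eief's identity $\int d_m^2\,ds=m!\det\bG$ now turn \eqref{EN} into
\begin{equation}\label{multi}
\liminf_{N\to\infty}E_N\ge\frac1{e(m+1)}\Big(\frac{m!}{m_1!\cdots m_n!}\Big)^{1/m}.
\end{equation}

\medskip\noindent{\it Step 4: choice of the groups.} The choice $n=1$ gives the bound $1/(e(m+1))$. For the other bound put $x=m/k$ and $k_0=\lceil2x\rceil-1$. Since $1<x\le(k+1)/2$, we have $2x-1\le k_0<2x$ and $k_0\le k$. Write $k$ as a sum of integers $k_l\in[k_0,2k_0-1]$, and round the numbers $k_lx$ up or down to integers $m_l$ with sum $m$. As $k_lx$ does not exceed the integer $k_l(k_l+1)/2$, condition \eqref{groups} holds. Moreover,
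\[
m_l+1<(4x-1)x+2\le5x^2 .
\]
Using $m!\ge((m+1)/e)^m$ and $m_l!\le((m_l+1)/2)^{m_l}$, we see that the right-hand side of \eqref{multi} is at least $2/(5e^2x^2)>k^2/(20m^2)$. \hfill$\Box$

\section{Auxiliary results from linear algebra}\label{appB}

\subsection{Relations of rank two}

The number $k(k+1)/2$ enters the negative results through the following lemma. Its proof uses an observation of \cite{Flanders} and a descent on the rank. Similar descents lead to the bound $r(r+1)/2$ of \cite{AL} for primitive spaces of matrices of rank at most $r$ [see also \cite{dSP}], and to the bounds of \cite{Zak} for secant defective varieties.

\begin{lemma}\label{lem:alg}
Let $\pi$ be a linear map from $\R^{m\times k}$ to a finite-dimensional space $V$. There exist a subspace $U\subset V$ with $\dim U\le k(k+1)/2$ and a non-zero polynomial $P$ on $\R^m\times\R^m$ of degree at most $2k$ with the following property. If
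\[
P(p,r)\ne0\quad\text{and}\quad\pi(pc^T+r\tilde c^T)=0
\]
for some $c,\tilde c\in\R^k$, then $\pi(xc^T)\in U$ and $\pi(x\tilde c^T)\in U$ for all $x\in\R^m$.
\end{lemma}

\noindent{\bf Proof.} For a subspace $U$ let $R_U(x):\R^k\to V/U$ be the map $c\mapsto\pi(xc^T)+U$, and let $d(U)$ be its maximal rank over $x\in\R^m$. Start with $U=\{0\}$. Whenever there is an $x$ such that $R_U(x)$ has rank $d(U)$ and the space $U'=U+\{\pi(xc^T):c\in\R^k\}$ satisfies $d(U')<d(U)$, replace $U$ by $U'$. Each step raises the dimension by $d(U)\le k$ and strictly lowers $d(U)$. Hence the process stops with $\dim U\le k+(k-1)+\dots+1$.

Write $R=R_U$ and $d=d(U)$ for the final space. If $d=0$, take $P=1$. Otherwise choose $p^0$ with $R(p^0)$ of rank $d$. As the process has stopped, there is $r^0$ such that the block matrix $(R(p^0),R(r^0))$ has rank $2d$. Let $P(p,r)$ be a $2d\times2d$ minor of $(R(p),R(r))$ which does not vanish at $(p^0,r^0)$. If $P(p,r)\ne0$, then $R(p)$ and $R(r)$ have rank $d$ and their images intersect trivially. The relation $R(p)c+R(r)\tilde c=0$ therefore gives $R(p)c=R(r)\tilde c=0$.

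Choose $b_1,\dots,b_d$ such that the $R(p)b_i$ are independent, and let $x\in\R^m$. For $s\ne0$ the $d+1$ vectors
\[
R(p+sx)b_1,\ \dots,\ R(p+sx)b_d,\qquad R(x)c=R(p+sx)c/s
\]
are dependent. Letting $s\to0$ we obtain $R(x)c\in\im R(p)$. If $P(p,x)\ne0$, it follows that $R(x)c\in\im R(p)\cap\im R(x)=\{0\}$. Such $x$ are dense, because $P(p,r)\neq0$. Hence $R(x)c=0$ for all $x$. The same argument applies to $\tilde c$. \hfill$\Box$

\subsection{A uniform approximate version}

Recall the number $J_0$ and the notion of general position from Section~\ref{secA1}. The essential point of the next lemma is that the constant $C$ depends neither on $\beta$ nor on the vectors $c_{l,i}$. The normalization in its proof is the one defining a multivariate $t$ estimator of scatter [see \cite{KT}].

\begin{lemma}\label{lem:robust}
Let $(p_l,r_l)$, $l=1,\dots,J$, be in general position. There is a constant $C$, depending only on $m$, $k$ and these points, with the following property. Let $\beta:\R^{m\times k}\to\R^m$ be linear, let $c_{l,0},\dots,c_{l,3}\in\R^k$, and put
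\[
\gamma_{l,i}=\beta(p_lc_{l,i}^T+r_lc_{l,i+1}^T),\qquad i=0,1,2.
\]
If $|\gamma_{l,0}|\le\eta$ and $|\gamma_{l,2}|\le\eta$ for all $l$, then there is a subspace $W$ with $\dim W\le\kappa$ such that $\operatorname{dist}(\gamma_{l,1},W)\le C\eta$ for all but at most $(k^2+2k)J_0$ indices $l$.
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: normalization.} Start with $E=\R^k$ and $\mathcal J=\{1,\dots,J\}$. Suppose that some linear hyperplane of $E$ contains all four vectors $c_{l,i}$ for all but at most $kJ_0$ indices $l\in\mathcal J$. Then replace $E$ by this hyperplane and delete the exceptional indices from $\mathcal J$. Repeat this as long as possible. At most $k^2J_0$ indices are deleted.

If $E=\{0\}$, then $\gamma_{l,1}=0$ for $l\in\mathcal J$ and we are done. Otherwise identify $E$ with $\R^n$, $1\le n\le k$. This identification, and any linear change of coordinates in $\R^n$, can be absorbed into $\beta$ without changing the $\gamma_{l,i}$, $l\in\mathcal J$. Put $V_l=\sum_{i=0}^3c_{l,i}c_{l,i}^T$. For each unit vector $x\in\R^n$, more than $kJ_0$ of the numbers $x^TV_lx$, $l\in\mathcal J$, are positive. By compactness, more than $kJ_0$ of them exceed some $\epsilon>0$ which does not depend on $x$.

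For a positive definite matrix $Q$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ it follows that
\begin{align*}
\Psi(Q)&:=\sum_{l\in\mathcal J}\log(1+\tr QV_l)-J_0\log\det Q\\
&\ge(kJ_0+1)\log(1+\epsilon\sigma_1)-J_0\sum_{i=1}^n\log\sigma_i\\
&\ge\log(1+\epsilon\sigma_1)+J_0\sum_{i=1}^n\log(\epsilon+1/\sigma_i).
\end{align*}
The last expression tends to infinity if $\sigma_1\to\infty$ or $\sigma_n\to0$. Hence $\Psi$ has a minimizer $Q$, and $\epsilon$ plays no further role. The minimizer satisfies $\sum_{l\in\mathcal J}V_l/(1+\tr QV_l)=J_0Q^{-1}$. After the change of coordinates $c\mapsto Q^{1/2}c$ we have
\begin{equation}\label{scatter}
\sum_{l\in\mathcal J}\frac{V_l}{1+\tr V_l}=J_0\bI_n .
\end{equation}
Taking traces shows that $\tr V_l>1$ for at most $2kJ_0$ indices $l\in\mathcal J$.

If $mn\le\kappa$, we can take $W=\beta(\R^{m\times n})$. From now on let $mn>\kappa$.

\smallskip\noindent{\it Step 2: a compact family.} Let $\mathcal C_n$ be the compact set of all arrays $(\bar c_{l,i})$, $1\le l\le J$, $0\le i\le3$, of vectors in $\R^n$ with
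\[
\sum_i|\bar c_{l,i}|^2\le1\quad\text{for every }l,\qquad\sum_{l,i}\bar c_{l,i}\bar c_{l,i}^T=J_0\bI_n .
\]
For such an array let $T:\R^{2J}\to\R^{m\times n}$ be the linear map which sends the unit vectors to the matrices
\[
p_l\bar c_{l,0}^T+r_l\bar c_{l,1}^T,\qquad p_l\bar c_{l,2}^T+r_l\bar c_{l,3}^T,\qquad l=1,\dots,J.
\]
Apply Lemma~\ref{lem:alg}, with $n$ in place of $k$, to the quotient map $\pi:\R^{m\times n}\to\R^{m\times n}/\im T$. By general position, $P(p_l,r_l)\ne0$ for all but at most $J_0-1$ indices. For the indices with $P(p_l,r_l)\neq0$ we have $\pi(x\bar c_{l,i}^T)\in U$ for all $x$ and all $i$. The corresponding vectors $\bar c_{l,i}$ span $\R^n$, since the sum of their outer products is at least $J_0\bI_n-(J_0-1)\bI_n$. Thus $U$ is the whole quotient, and $T$ has rank at least $mn-\kappa$.

The $(mn-\kappa)$-th largest singular value of $T$ is therefore a positive continuous function on $\mathcal C_n$. It is bounded below by a number $\sigma>0$ which depends only on $m$, $k$ and the points $(p_l,r_l)$.

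\smallskip\noindent{\it Step 3: conclusion.} Put $\bar c_{l,i}=c_{l,i}/\sqrt{1+\tr V_l}$ for $l\in\mathcal J$ and $\bar c_{l,i}=0$ otherwise. By \eqref{scatter} this array lies in $\mathcal C_n$. The hypothesis on $\gamma_{l,0}$ and $\gamma_{l,2}$ gives $|\beta(T\tau)|\le\sqrt{2J}\,\eta|\tau|$ for all $\tau\in\R^{2J}$. Let $\mathcal K$ be spanned by the $mn-\kappa$ leading left singular vectors of $T$. Every $X\in\mathcal K$ equals $T\tau$ for some $\tau$ with $|\tau|\le|X|/\sigma$. Hence the space $W=\beta(\mathcal K^\perp)$ has dimension at most $\kappa$, and
\[
\operatorname{dist}(\beta(X),W)\le\sigma^{-1}\sqrt{2J}\,\eta\,|X|\qquad\text{for all }X\in\R^{m\times n}.
\]
If $l\in\mathcal J$ and $\tr V_l\le1$, then $X=p_lc_{l,1}^T+r_lc_{l,2}^T$ satisfies $|X|\le|p_l|+|r_l|$ and $\beta(X)=\gamma_{l,1}$. At most $k^2J_0+2kJ_0$ indices have been excluded. \hfill$\Box$

\subsection{A determinant inequality}

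For $x,\alpha\in(0,\infty)^n$ and $I\subset\{1,\dots,n\}$ write $x^\alpha=\prod_\nu x_\nu^{\alpha_\nu}$ and $x^I=\prod_{\nu\in I}x_\nu$. Quotients of vectors are taken componentwise. A real polynomial is called stable if it does not vanish when all variables have positive imaginary part. Theorem~1.1 of \cite{AO} states in particular that any two stable polynomials $P(x)=\sum_IP_Ix^I$ and $Q(x)=\sum_IQ_Ix^I$ with non-negative coefficients satisfy
\begin{equation}\label{AO}
\sum_IP_IQ_I\ \ge\ e^{-\sum_\nu\alpha_\nu}\ \inf_{x>0}\frac{P(x)}{x^\alpha}\ \inf_{x>0}\frac{Q(x)}{(x/\alpha)^\alpha}
\end{equation}
for every $\alpha\in(0,\infty)^n$. We apply this to non-zero polynomials of the form $\det\sum_\nu x_\nu z_\nu z_\nu^T=\sum_I(\det z_I)^2x^I$, which are well known to be stable. The rescaling in the next proof is the approximate form of the isotropic scaling of \cite{Barthe} and \cite{Forster}.

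\begin{lemma}\label{lem:det}
Let $z_\nu,w_\nu\in\R^m$, $\nu=1,\dots,n$, and suppose that
\[
\Sigma=\sum_{|I|=m,\ \det z_I\ne0}(\det w_I)^2>0 .
\]
Then
\[
\sup_\rho\frac{\big(\det\sum_\nu\rho_\nu z_\nu w_\nu^T\big)^2}{\det\sum_\nu\rho_\nu^2z_\nu z_\nu^T}\ \ge\ \frac{\Sigma}{(e(m+1))^m},
\]
where the supremum is over all $\rho\in\R^n$ for which the denominator is non-zero.
\end{lemma}

\noindent{\bf Proof.} Draw a random set $I$ with $\det z_I\ne0$ according to the probabilities $(\det w_I)^2/\Sigma$, and put $\alpha_\nu=\mathbb P(\nu\in I)$. Then $\sum_\nu\alpha_\nu=m$. Indices with $\alpha_\nu=0$ can be deleted, by setting $\rho_\nu=0$, without changing $\Sigma$. Let
\[
P(x)=\det\sum_\nu x_\nu z_\nu z_\nu^T,\qquad F(x)=\det\sum_\nu x_\nu w_\nu w_\nu^T .
\]
By Jensen's inequality $\mathbb E\,x^I\ge x^\alpha$. Hence $F(x)\ge\Sigma\,x^\alpha$. Likewise $\inf_xP(x)/x^\alpha>0$, since $P(x)\ge c\,\mathbb E\,x^I$ for some $c>0$.

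Fix $\delta\in(0,1)$. The smooth function $\Phi(s)=\log P(e^{s_1},\dots,e^{s_n})-\alpha^Ts$ is bounded below. Minimizing $\Phi(s)+\epsilon\sqrt{1+|s|^2}$ for small $\epsilon>0$, we find points at which $\Phi$ is arbitrarily close to its infimum and its gradient is arbitrarily small. At such a point put $x_\nu=e^{s_\nu}$ and replace $z_\nu$ by
\[
\sqrt{x_\nu}\,\Big(\sum_ix_iz_iz_i^T\Big)^{-1/2}z_\nu .
\]
This changes neither $\Sigma$ nor the supremum in the lemma. The new vector has squared length $\alpha_\nu+\partial_\nu\Phi(s)$, and the new value of $\inf_xP(x)/x^\alpha$ is $\exp(\inf\Phi-\Phi(s))$. We may therefore assume that
\begin{equation}\label{scaled}
|z_\nu|^2\le(1+\delta)\alpha_\nu\quad\text{for all }\nu,\qquad\inf_{x>0}P(x)/x^\alpha\ge1-\delta .
\end{equation}

Put $M(\tau)=\sum_\nu\tau_\nu z_\nu w_\nu^T/\sqrt{\alpha_\nu}$ and let $\tau$ be a standard normal vector. By the Cauchy--Binet formula and \eqref{AO} with $Q(x)=F(x/\alpha)$,
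\begin{equation}\label{second}
\mathbb E\,(\det M(\tau))^2=\sum_{|I|=m}\frac{(\det z_I)^2(\det w_I)^2}{\alpha^I}\ge e^{-m}(1-\delta)\Sigma .
\end{equation}
The linear map $\tau\mapsto M(\tau)$ has rank $d\le m^2$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its kernel, and let $\tau^*$ maximize $(\det M)^2$ on the unit sphere. Then $(\det M(\tau))^2\le|\Pi\tau|^{2m}(\det M(\tau^*))^2$, and
\[
\mathbb E\,|\Pi\tau|^{2m}=d(d+2)\cdots(d+2m-2)\le(d+m-1)^m\le(m(m+1))^m .
\]
Together with \eqref{second} this gives
\[
(\det M(\tau^*))^2\ge\frac{(1-\delta)\Sigma}{(em(m+1))^m}.
\]
Take $\rho_\nu=\tau^*_\nu/\sqrt{\alpha_\nu}$. The matrix $\sum_\nu\rho_\nu^2z_\nu z_\nu^T$ is non-singular because $M(\tau^*)$ is. By \eqref{scaled} its trace is at most $1+\delta$, so its determinant is at most $((1+\delta)/m)^m$. Dividing and letting $\delta\to0$ proves the lemma. \hfill$\Box$

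\end{document}
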